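# Optimal Preference Elicitation with and without Sampling: Multi-Unit Auctions and the Median

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much communication is saved by sampling in the Vickrey auction for $m$ identical units and $n$ unit-demand bidders with $k$-bit values. The auctioneer may ask arbitrary yes/no questions, is charged one bit per answer, and must always return the exact outcome. Suppose that $m/n\to\gamma$, $k\to\infty$ and $k=o(n)$. Our main result is that the optimal deterministic mechanism elicits $1+2\sqrt{\gamma(1-\gamma)}+o(1)$ bits per bidder in the worst case. Under the same assumptions, the optimal randomized mechanism elicits $1+\min\{\gamma,1-\gamma\}+o(1)$ bits per bidder in expectation. In particular, the median mechanism on the line costs $2$ bits per agent without sampling and $3/2$ bits with it. For a single item, or a constant number of items with additive bidders, $1+o(1)$ bits per bidder suffice deterministically whenever $k=o(n)$. All of our mechanisms are ex-post incentive compatible. The lower bounds apply even to computing the price alone, with no incentive constraints.

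## 1 Introduction

A mechanism rarely needs everything that its participants know. To sell an item at the second price, it suffices to learn one value exactly and one inequality about each of the others. The difficulty is that the right inequality involves the price, which is known only at the end.

Anagnostides, Fotakis and Patsilinakos [AFP22] break this circularity by sampling. They estimate the price on a small random set of bidders and use the estimate to question everyone else. They obtain $1+\epsilon$ bits per bidder in three environments: a single item, a constant number of items with additive valuations, and $m=\gamma n$ identical units with unit-demand bidders. The price in the last environment is the $(m+1)$-st highest value. Computing it therefore includes, as a special case, computing Moulin's median rule [Mou80].

We ask *how much of this saving is due to sampling*. A deterministic auctioneer cannot assume that the bidders she has heard resemble those she has not. Bisection on the price costs her up to $k$ bits per bidder, and it is not evident how close to one bit she can come.

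Since the question concerns leading constants, we must be precise about what a bit is. We use the standard convention of communication complexity: a bit is the answer to a yes/no question or, equivalently, messages are prefix-free. The multi-unit auction of [AFP22] uses a different convention. Its bidders answer with $0$, with $1$, or with a two-bit word, so the length of a message carries information that is not charged. We will see that this changes the constant, so we determine the randomized optimum as well as the deterministic one.

### 1.1 Our Contributions

Let $\mathsf D(n,m,k)$ and $\mathsf R(n,m,k)$ be the deterministic and zero-error randomized communication complexities of the VCG outcome.

**Theorem 1.1 (Bits per Bidder).** *Let $n\to\infty$, with $m/n\to\gamma\in[0,1]$, $k\to\infty$ and $k=o(n)$. Then*

$$
\frac{\mathsf D(n,m,k)}{n}\to\left(\sqrt\gamma+\sqrt{1-\gamma}\right)^2,
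\qquad
\frac{\mathsf R(n,m,k)}{n}\to 1+\min\{\gamma,1-\gamma\}.
$$

*The same limits hold if only the price has to be computed.*

| Environment | Deterministic | Randomized |
|---|---|---|
| One item, or $o(n)$ units | $1$ | $1$ |
| $n/5$ units | $9/5$ | $6/5$ |
| $n/2$ units, or the median | $2$ | $3/2$ |

By Cauchy–Schwarz, the ratio of the two limits is at most $3/2$. Thus sampling saves at most a third of the communication in this regime, and it saves exactly a third at $\gamma=1/5$ and $\gamma=4/5$. Some conditions on $k$ are needed: for $k=1$ the agents hold only $n$ bits in total, while learning the price always takes at least $k$ bits.

**Without Sampling.** Our main contribution is the deterministic rate. Corollary 3.2 attains it with threshold questions alone, and Theorem 3.8 shows that no other questions do better. We also remove the randomness from the single-item and additive multi-item bounds of [AFP22], for every $k=o(n)$ (Corollary 3.3).

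**With Sampling.** Theorems 4.1 and 4.2 give the randomized rate. They show that, with prefix-free messages and $0<\gamma<1$, the rate is bounded away from one bit per bidder for every sufficiently large constant $k$.

Theorem 1.1 follows directly from Corollary 3.2 and Theorems 3.8, 4.1 and 4.2, each of which comes with an error term.

### 1.2 Overview of Techniques

**The Deterministic Mechanism.** To decide whether the price is at least $\theta$, the auctioneer must certify that $m+1$ agents lie at or above $\theta$, or that $n-m$ lie below it. Let $x$ and $y$ be the numbers of certificates of each kind that are still missing. There is always one agent whose side is unknown for *all* undecided $\theta$. A threshold question to this agent makes progress on every $\theta$ on one side of the threshold. Multiplicative weights then balance the progress between the two sides.

**The Deterministic Lower Bound.** The adversary answers as the agent's highest remaining value with probability $q$, and as her lowest remaining value otherwise. After a correction for non-threshold questions, an answer lowers $x/q+y/(1-q)$ by at most one in expectation, for all but two values of $\theta$. The minimum of this expression over $q$ is $(\sqrt x+\sqrt y)^2$, which is the source of the constant.

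The adversary must keep adjusting $q$ to the state of the threshold $\theta$ that it protects. This may reveal $\theta$, and a protocol that knows $\theta$ can make faster progress. We show that a family of adjustment schedules whose size depends only on the desired accuracy is enough. When the thresholds greatly outnumber the schedules, one of them stays hidden.

### 1.3 Related Work

Apart from [AFP22], the closest work is that of Gao, Guibas, Kirkpatrick, Laaser and Saxe [GGKLS93]. In the same model, they prove that finding the maximum or the minimum takes $\Theta(n+k)$ questions. We are not aware of an earlier determination of the leading constant for intermediate ranks. Grigorieva et al. [GHMV06] compare the communication of specific single-item formats, including bisection. Blumrosen, Nisan and Segal [BNS07] fix the number of bits per bidder and optimize the outcome. For selection when each party holds many numbers, see [CD20].

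Selection has been studied much more in the comparison model. There the randomized rate is also $1+\min\{\gamma,1-\gamma\}$, by Floyd and Rivest [FR75] and Cunto and Munro [CM89]. Our randomized mechanism is the Floyd–Rivest scheme, which also has the two-price structure used in [AFP22]. The lower bound needs its own proof, because a yes/no question may test any property of a value. The deterministic constant for the median in the comparison model is unknown [BJ85, DZ99]; a recent preprint places it between $2.32$ and $2.88$ [Imp].

Our weights adapt Berlekamp's volume method for search with errors [Ber64] and the weighted majority algorithm [LW94]. The idea of steering two quantities by switching between strategies for their linear combinations comes from Blackwell [Bla56].

## 2 Preliminaries

**Auctions and the Median.** There are $n\ge2$ agents. Agent $i$ has a value $v_i\in\{0,\dots,K-1\}$, where $K=2^k$. Given $0\le m<n$, we write

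$$r=m+1,\qquad s=n-m,\qquad\text{so that } r+s=n+1.$$

The *price* $p$ is the $r$-th largest value, which is also the $s$-th smallest. In the *VCG outcome*, the $m$ highest agents each receive a unit and pay $p$. Ties are broken by index, that is, according to the distinct *keys*

$$z_i=nv_i+(n-i)\in\{0,\dots,nK-1\}.$$

For odd $n$ and $r=s$, the price is the median.

**Protocols.** A deterministic protocol is a binary decision tree. Each internal node names an agent $i$ and a set $Q$, and asks whether $v_i\in Q$. Its cost is the largest number of questions asked on any input. As in [AFP22], the auctioneer's announcements are free.

A randomized protocol is a distribution over correct deterministic protocols. Its cost is the largest expected number of questions on any input. A *threshold question* has the form "is $v_i\ge\theta$?". A threshold question about $z_i$ is also one about $v_i$.

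**Incentives.** Whenever an agent's answer is implied by her earlier answers, our mechanisms fill it in without asking. This gives the following standard property (cf. [FS09]).

**Proposition 2.1.** *Under this convention, sincere answering is an ex-post Nash equilibrium of any protocol that computes a strategy-proof rule exactly.*

*Proof.* Fix the random choices, and let everyone except $i$ be sincere. The answers of $i$ are consistent with some type $v_i'$. Hence the outcome is that of the rule at $(v_i',v_{-i})$, and strategy-proofness applies. ∎

This covers the VCG rule and, for single-peaked preferences, the median. We do not claim that sincere answering is a dominant strategy of the interactive game; see [DRV22] for the distinction.

**Cuts.** At any point of a protocol, let $S_i$ be the set of values consistent with the answers of agent $i$. A *cut* is an integer $\theta\in\{1,\dots,K-1\}$, viewed as lying between $\theta-1$ and $\theta$. A nonempty set $S$ is *high* at $\theta$ if $\min S\ge\theta$, and *low* if $\max S<\theta$. Otherwise it *straddles* $\theta$. The *deficits* of the cut are

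$$
x(\theta)=r-\#\{i:S_i\text{ is high at }\theta\},\qquad
y(\theta)=s-\#\{i:S_i\text{ is low at }\theta\}.
$$

Deficits never increase, and one answer lowers their sum by at most one. A cut is *open* if both of its deficits are positive.

**Lemma 2.2 (Open Cuts).**

1. *The answers determine the price if and only if no cut is open. In that case, at least $r$ agents have $\min S_i\ge p$, and at least $s$ agents have $\max S_i\le p$.*
2. *There is always an agent whose set straddles every open cut.*

*Proof.* Let $p^-$ be the $r$-th largest of the numbers $\min S_i$, and let $p^+$ be the $s$-th smallest of the numbers $\max S_i$. These are the smallest and largest prices consistent with the answers. We have $x(\theta)>0$ exactly when $p^-<\theta$, and $y(\theta)>0$ exactly when $\theta\le p^+$. This gives the first claim.

At most $r-1$ agents have $\min S_i>p^-$, and at most $s-1$ have $\max S_i<p^+$. Since $r+s-2=n-1$, some agent is in neither group. This gives the second claim. ∎

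**Additional Notation.** We write $V(x,y)=(\sqrt x+\sqrt y)^2$. All constants in $O(\cdot)$ are absolute. We use two standard facts about $X\sim\mathrm{Bin}(N,\pi)$. The first is Hoeffding's inequality, $\mathbb P[|X-N\pi|\ge a]\le2e^{-2a^2/N}$. The second is that $\max_j\mathbb P[X=j]=O\big((N\pi(1-\pi))^{-1/2}\big)$.

## 3 Optimal Communication without Sampling

We first present the mechanism and its consequences for auctions. We then prove the matching lower bound.

### 3.1 A Deterministic Mechanism

To accommodate keys as well as values, we allow any number of agents with inputs in $\{0,\dots,M-1\}$, for any integer $M\ge2$. The definitions of cuts and Lemma 2.2 apply unchanged.

> **Mechanism 1: SelectionViaWeights**
>
> **Input:** $n$ agents, a rank $1\le r\le n$, and $s=n+1-r$.
> **Output:** the $r$-th largest input.
>
> 1. Choose $\alpha,\beta,\eta>0$ so that $\alpha+\beta+2\eta=1$ and $(\alpha,\beta,2\eta)$ is proportional to $(\sqrt r,\sqrt s,\sqrt{2\ln M})$.
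> 2. While some cut is open:
>    - Give each open cut $\theta$ the weight $(1+\eta/\alpha)^{x(\theta)}(1+\eta/\beta)^{y(\theta)}$, and every other cut weight $0$. Let $W$ be the total weight.
>    - Let $\theta^*$ be the smallest cut such that the cuts $\theta\le\theta^*$ have total weight at least $(\alpha+\eta)W$.
>    - Choose any agent who straddles every open cut, and ask whether her input is at least $\theta^*$.
> 3. Return the $r$-th largest input, which is now determined.

**Theorem 3.1 (Deterministic Selection).** *SelectionViaWeights is correct and asks at most $\big(\sqrt r+\sqrt s+\sqrt{2\ln M}\big)^2$ questions.*

*Proof.* By Lemma 2.2, the required agent exists and the output is correct. No weight ever increases. We claim that every answer removes at least $\eta W$ of the weight.

If the answer is yes, the agent becomes high at every open cut $\theta\le\theta^*$. Each such cut loses at least a fraction $\eta/(\alpha+\eta)$ of its weight, and together these cuts have weight at least $(\alpha+\eta)W$.

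If the answer is no, the agent becomes low at every open cut $\theta\ge\theta^*$. Each such cut loses at least a fraction $\eta/(\beta+\eta)$ of its weight. By the minimality of $\theta^*$, together they have weight at least $(1-\alpha-\eta)W=(\beta+\eta)W$. This proves the claim.

The initial weight is at most $M\exp(\eta r/\alpha+\eta s/\beta)$. While a cut is open, $W\ge1+\eta/\alpha\ge1/(1-\eta)$. Hence, if a $T$-th question is asked,

$$
1\le(1-\eta)^T M\exp\left(\frac{\eta r}{\alpha}+\frac{\eta s}{\beta}\right).
$$

Taking logarithms gives

$$
T\le\frac r\alpha+\frac s\beta+\frac{2\ln M}{2\eta}
=\big(\sqrt r+\sqrt s+\sqrt{2\ln M}\big)^2. \qquad ∎
$$

**Corollary 3.2 (Deterministic Multi-Unit Auction).** *The VCG outcome can be computed deterministically with*

$$V(r,s)+O\big(\sqrt{n(k+\log n)}+k\big)$$

*threshold questions.*

*Proof.* Run Mechanism 1 on the keys, with $M=nK$, and let $z$ be its output. The price is $\lfloor z/n\rfloor$. By Lemma 2.2, at least $s$ agents are known to have a key of at most $z$. The keys are distinct, so these agents are exactly the $s$ losers. ∎

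For a single item, $V(2,n-1)=n+O(\sqrt n)$, so sampling is not needed to approach one bit per bidder. The same holds for several items, if we combine the auctions by the "withdraw from all" encoding of [AFP22].

**Corollary 3.3 (Simultaneous Auctions without Sampling).** *Consider $d$ items and additive bidders with $k$-bit item values, where a question may concern a bidder's entire valuation. The VCG outcome can be computed deterministically with $n+O(d^2\Delta)$ bits, where $\Delta=\sqrt{n(k+\log n)}+k$. For constant $d$ and $k=o(n)$, this is $(1+o(1))n$.*

*Proof.* For each item, run a copy of Mechanism 1 on that item's keys with $r=2$. A copy asks at most $n+O(\Delta)$ questions. Each of its $n-1$ losers answers no at least once, since her final set excludes the largest possible key. Thus a copy receives $O(\Delta)$ affirmative answers.

Run the copies in lockstep. At step $i\le n$, every unfinished copy can choose agent $i$, since she has not yet been questioned. Ask her whether all her answers at this step are no. If they are not, ask the questions separately. This happens at $O(d\Delta)$ steps and costs at most $d$ extra bits each time. After step $n$, only $O(d\Delta)$ questions remain, and we ask them separately. ∎

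### 3.2 The Progress Made by One Question

For the rest of this section, fix a deterministic protocol of cost $T$ that computes the price. We start with a simple bound, which we will use once one of the deficits has become small.

**Lemma 3.4 (Endgame).** *Suppose that, after $t$ consistent answers, some cut is open with deficits $x$ and $y$. Then $T\ge t+x+y-1$.*

*Proof.* Let $S$ be the set of the next agent questioned. If the first deficit is at least $2$, answer as $\max S$ would, which leaves the second deficit unchanged. Otherwise answer as $\min S$ would, which leaves the first unchanged. This keeps the cut open whenever the deficits sum to at least $3$. The cut is therefore still open after $x+y-2$ further answers, and Lemma 2.2 forces one more question. ∎

For $q\in(0,1)$, the *$q$-answer* to a question put to an agent with set $S$ is defined as follows.

- If $\min S$ and $\max S$ would give the same answer, give that answer.
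- Otherwise, the question splits $S$ into a part $A\ni\min S$ and a part $B\ni\max S$. Choose $B$ with probability $q$, and $A$ with probability $1-q$.

In the second case we say that the question is *aimed* at the cuts $\min B$ and $\max A+1$. In the first case it is aimed at no cut. Thus a question is aimed at two cuts at most, and these do not depend on $q$.

A general question can help the protocol without changing any deficit, by removing values near a cut. To account for this, call a set that straddles $\theta$ *tight* if it contains both $\theta-1$ and $\theta$, and *loose* otherwise. Let $G(\theta)$ be the number of agents with loose sets, and put

$$L_q(x,y)=\frac xq+\frac y{1-q}.$$

**Lemma 3.5 (Progress).** *Fix a cut $\theta$. Under a $q$-answer, the expected decrease of $L_q(x(\theta),y(\theta))-G(\theta)$ is at most $2$. If the question is not aimed at $\theta$, it is at most $1$.*

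*Proof.* Define

$$
\psi(S)=\begin{cases}
0&\text{if $S$ is tight,}\\
1&\text{if $S$ is loose,}\\
1/q&\text{if $S$ is high,}\\
1/(1-q)&\text{if $S$ is low.}
\end{cases}
$$

Then $L_q(x,y)-G=L_q(r,s)-\sum_i\psi(S_i)$. So we must bound $\mathbb E[\psi(S')]-\psi(S)$, where $S$ and $S'$ are the agent's sets before and after the answer.

If $S$ is high or low, nothing changes. If $S$ straddles $\theta$ and its two extremes give the same answer, then $S'$ also straddles $\theta$, so $\psi(S')\le1$.

It remains to consider a straddling set split into $A$ and $B$. Since $B$ is not low and $A$ is not high, each of the two terms in

$$\mathbb E[\psi(S')]=q\,\psi(B)+(1-q)\,\psi(A)$$

is at most $1$. This proves the first claim. It also proves the second when $S$ is loose.

Finally, let $S$ be tight, and suppose that the question is not aimed at $\theta$. If $\theta-1$ and $\theta$ lie in the same part, that part is tight and one of the two terms vanishes. Suppose they lie in different parts. If $B$ were high we would have $\min B=\theta$, and if $A$ were low we would have $\max A+1=\theta$. Both are excluded. So both parts straddle $\theta$, and again $\mathbb E[\psi(S')]\le1$. ∎

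### 3.3 The Lower Bound

Since $V(r,s)\le2(n+1)\le3n$, we may assume that $T\le3n$. Fix a parameter $\delta$ with $n^{-1/3}\le\delta\le1/10$, and let $b=\lfloor\delta^3n\rfloor\ge1$.

For each cut $\theta$ we define an adversary $\mathcal A_\theta$ that answers in *blocks* of $b$ questions. Before each block, it examines the deficits $x,y$ of $\theta$. If $\min\{x,y\}<\delta^2n$, it stops. Otherwise it gives the block the *label*

$$
(\ell_1,\ell_2)=\left(\left\lfloor\frac{\ln(n/x)}{\delta}\right\rfloor,\ \left\lfloor\frac{\ln(n/y)}{\delta}\right\rfloor\right),
$$

and it gives $q$-answers throughout the block, with fresh randomness for each, where

$$q=\frac1{1+\lambda},\qquad\lambda=e^{\delta(\ell_1-\ell_2)/2}.\tag{1}$$

During a block, each deficit falls by at most $b$, which is at most a fraction $\delta$ of its value. Hence $\theta$ stays open, and the protocol cannot halt before the adversary stops. Let $\tau\le T$ be the number of questions that $\mathcal A_\theta$ answers, and let $Z_\theta$ be the number of them that are aimed at $\theta$.

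**Lemma 3.6 (Protecting a Cut).** *For every cut $\theta$, with the expectation taken under $\mathcal A_\theta$,*

$$T\ge V(r,s)-7\delta n-1-\mathbb E[Z_\theta].$$

*Proof.* Let $x_t,y_t,G_t$ describe the cut after $t$ answers, and let $q_t$ be the parameter used for the next answer. Put

$$\Lambda=\sum_{t<\tau}\big(L_{q_t}(x_t,y_t)-L_{q_t}(x_{t+1},y_{t+1})\big).$$

Apply Lemma 3.5 conditionally on each history with $t<\tau$, and sum over $t$. Since $G_0=0$ and $G_\tau\ge0$, we obtain

$$\mathbb E[\Lambda]\le\mathbb E[\Lambda+G_\tau-G_0]\le\mathbb E[\tau]+\mathbb E[Z_\theta].\tag{2}$$

Next we bound $\Lambda$ from below on every run. For $q$ and $\lambda$ as in (1),

$$L_q(x,y)-V(x,y)=\big(\sqrt{\lambda x}-\sqrt{y/\lambda}\big)^2\ge0.\tag{3}$$

Call a maximal sequence of consecutive blocks with the same label an *epoch*. Consider an epoch with label $(\ell_1,\ell_2)$ that takes the deficits from $(x,y)$ to $(x',y')$. At the start of its last block, the first deficit lies between $ne^{-\delta(\ell_1+1)}$ and $ne^{-\delta\ell_1}$. Since $1-\delta\ge e^{-2\delta}$, it follows that

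$$ne^{-\delta(\ell_1+3)}\le x'\le ne^{-\delta\ell_1}.$$

The same holds for $y'$ and $\ell_2$. Thus both $\lambda x'$ and $y'/\lambda$ lie in $[e^{-3\delta}\rho,\rho]$, where $\rho=ne^{-\delta(\ell_1+\ell_2)/2}$. By (3), the contribution of the epoch to $\Lambda$ is

$$
L_q(x,y)-L_q(x',y')\ge V(x,y)-V(x',y')-\tfrac94\delta^2\rho .
$$

The nonnegative integer $\ell_1+\ell_2$ strictly increases from one epoch to the next. So the error terms sum to at most $\frac94\delta^2n/(1-e^{-\delta/2})\le5\delta n$, and

$$\Lambda\ge V(r,s)-V(x_\tau,y_\tau)-5\delta n.\tag{4}$$

When the adversary stops, the cut is open, one deficit is below $\delta^2n$, and the other is at most $n$. Lemma 3.4 gives

$$\tau+V(x_\tau,y_\tau)=\tau+x_\tau+y_\tau+2\sqrt{x_\tau y_\tau}\le T+1+2\delta n.\tag{5}$$

Combining (2), (4) and (5) proves the lemma. ∎

It remains to find a cut at which the protocol seldom aims. We cannot average over $\theta$ directly, because the adversary depends on $\theta$. However, its answers depend on $\theta$ only through the labels, and there are few possible label sequences.

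**Lemma 3.7 (Hiding a Cut).** *There is a cut $\theta$ such that $\mathbb E[Z_\theta]\le6nN/(K-1)$, where $N=\exp\big(O(\delta^{-1}\ln^2(1/\delta))\big)$.*

*Proof.* An adversary plays at most $J=\lfloor T/b\rfloor\le6\delta^{-3}$ blocks. Each coordinate of its labels is nondecreasing and lies in $\{0,\dots,\ell_{\max}\}$, where $\ell_{\max}=\lfloor2\delta^{-1}\ln(1/\delta)\rfloor$. Call any sequence of $J$ labels with these properties a *schedule*.

One coordinate of a schedule is determined by how many of its entries are smaller than each of $1,\dots,\ell_{\max}$. Hence the number of schedules is at most $N=(J+1)^{2\ell_{\max}}$, which satisfies the stated bound.

For a schedule $\sigma$, let $\mathcal B_\sigma$ be the adversary that answers according to (1) with the successive labels of $\sigma$, until either the schedule or the protocol ends. This adversary does not refer to any cut. For a node $u$ of the protocol, let $P_\theta(u)$ and $P_\sigma(u)$ be the probabilities that $\mathcal A_\theta$ and $\mathcal B_\sigma$, respectively, answer the question at $u$.

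Suppose that $P_\theta(u)>0$. The labels used by $\mathcal A_\theta$ up to and including $u$ are determined by $\theta$ and the path to $u$. They extend to some schedule $\sigma$. Every answer on this path has the same conditional probability under $\mathcal A_\theta$ and $\mathcal B_\sigma$, so $P_\theta(u)=P_\sigma(u)$. Therefore, for all $\theta$ and $u$,

$$P_\theta(u)\le\sum_\sigma P_\sigma(u).$$

Since each node is aimed at two cuts at most,

$$
\sum_\theta\mathbb E[Z_\theta]
=\sum_u\ \sum_{\theta:\,u\text{ is aimed at }\theta}P_\theta(u)
\le2\sum_\sigma\sum_uP_\sigma(u)
\le2NT\le6nN .
$$

There are $K-1$ cuts, and the claim follows. ∎

**Theorem 3.8 (Deterministic Lower Bound).** *Let $k\ge2$. Every deterministic protocol that computes the price has cost at least*

$$V(r,s)-O\left(\frac{n\log^2k}{k}+n^{2/3}\right).$$

*Proof.* Take $\delta=\max\{C\ln^2k/k,\ n^{-1/3}\}$ for a large absolute constant $C$. If $\delta>1/10$, the statement is trivial for a suitable implied constant.

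Otherwise, $\delta\ge1/k$ gives $\ln(1/\delta)\le\ln k$. Hence $\ln(N/\delta)=O(k/C)$, and for large $C$ we have $N\le\delta(K-1)$. Lemmas 3.6 and 3.7 now yield $T\ge V(r,s)-13\delta n-1$. ∎

## 4 Optimal Communication with Sampling

### 4.1 A Randomized Mechanism

We follow [FR75] and [AFP22] in bracketing the price between two estimates taken from a sample. Mechanism 1 handles the small subproblems, which keeps the dependence on $k$ additive.

The task is to find the $r$-th largest key and the agents on each side of it. Reversing the order of the keys if necessary, we assume that $r\le s$. We also assume that $n$ exceeds a suitable absolute constant, since otherwise Corollary 3.2 suffices.

> **Mechanism 2: SelectionViaSampling**
>
> **Input:** $n$ agents and a rank $r\le s$.
> **Output:** the $r$-th largest key and the agents on each side of it.
>
> 1. Set $\epsilon=n^{-1/4}$, and sample $c=\lceil n^{3/4}\rceil$ agents with replacement.
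> 2. Use Mechanism 1 to find the $\lceil c(r/n+\epsilon)\rceil$-th largest sampled key $z^-$ and the $\lfloor c(r/n-\epsilon)\rfloor$-th largest sampled key $z^+$. If the latter index is below $1$, set $z^+=\infty$.
> 3. Ask every agent whether $z_i\ge z^-$. Ask those who say yes whether $z_i\ge z^+$. Let $n^-$ and $n^+$ be the respective numbers of affirmative answers.
> 4. If $n^+<r\le n^-$, run Mechanism 1 with rank $r-n^+$ on the agents with $z^-\le z_i<z^+$. Otherwise run it with rank $r$ on all agents.

**Theorem 4.1 (Randomized Multi-Unit Auction).** *SelectionViaSampling always determines the VCG outcome. In expectation, it asks at most $n+\min\{r,s\}+O(n^{3/4}+k)$ threshold questions.*

*Proof.* Correctness follows from Step 4, as in Corollary 3.2.

By Hoeffding's inequality and a union bound, the following event fails with probability at most $2n\exp(-n^{1/4}/2)$: for every $j$, the fraction of the sample that lies among the top $j$ keys is within $\epsilon/2$ of $j/n$. On this event, the $\ell$-th largest sampled key has a rank in the population within $\epsilon n/2+1$ of $\ell n/c$. Since $n$ is large, this gives

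$$r-2\epsilon n\le n^+<r\le n^-\le r+2\epsilon n .$$

These inequalities also hold when $z^+=\infty$, because then $n^+=0$ and $r<\epsilon n+n/c$.

On the event, Step 3 costs at most $n+r+2\epsilon n$. By Theorem 3.1, Steps 2 and 4 cost $O(n^{3/4}+k)$. Off the event, the total cost is $O(n+k)$, which contributes $O(k)$ to the expectation. ∎

### 4.2 The Lower Bound

A first question can settle an agent's side under both answers only if it is placed next to the exact price. We construct an instance in which this seldom happens, because the price remains uncertain until nearly everyone has been heard.

**Theorem 4.2 (Randomized Lower Bound).** *Let $k\ge2$. Every zero-error randomized protocol that computes the price has cost at least*

$$n+\min\{r,s\}-O\big(n\sqrt k\,2^{-k}+\sqrt{n\log n}\big).$$

*Proof.* Put $\kappa=\min\{K,n\}$ and $h=2\lceil\sqrt{n\ln\kappa}\rceil+2$.

First consider the input with $r-1$ agents at $K-1$, one agent at $1$, and $s-1$ agents at $0$. By Lemma 2.2, every agent must be questioned. This proves the theorem if $\min\{r,s\}\le h$. We may therefore assume that $r,s>h$.

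It suffices to bound the average cost of every correct deterministic protocol under one input distribution.

*The distribution.* Give $h$ agents fixed values in $\{1,\dots,K-2\}$, using each value at most $w=\lceil h/(K-2)\rceil$ times. The other $n'=n-h$ agents are *random*. Independently, each has value $K-1$ with probability $\pi=(r-h/2)/n'\in(0,1)$, and value $0$ otherwise. With $\mu=\min\{\pi,1-\pi\}$, we have

$$\mu n'\ge\min\{r,s\}-h.\tag{6}$$

Let $H$ be the number of agents at $K-1$. The price is $p=g(H)$ for a nondecreasing function $g$. On the window $I=\{r-h,\dots,r-1\}$, the number $g(H)$ is the $(r-H)$-th largest fixed value. So $g$ takes each value at most $w$ times on $I$.

Let $\mathcal E$ be the event that $|H-\pi n'|\le h/2-1$. On $\mathcal E$, both $H$ and $H-1$ lie in $I$. By Hoeffding's inequality, $\mathbb P[\mathcal E]\ge1-2\kappa^{-2}$.

*First questions.* List the random agents in the order in which they are first questioned. Append those who are never questioned in order of index, and assign them a trivial first question. Let $X_t$ indicate that the $t$-th agent has value $K-1$. Her identity and her first question are determined by $X_1,\dots,X_{t-1}$. In particular, the $X_t$ are independent Bernoulli variables with mean $\pi$.

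Let $A_t$ and $B_t$ be the sets of values that answer this first question as $0$ and as $K-1$ do, respectively. The two sets may coincide. Define the event

$$
F_t=\{X_t=1,\ \min B_t\ge p\}\ \cup\ \{X_t=0,\ \max A_t\le p\}.
$$

On $\mathcal E$ we have $0<p<K-1$. By Lemma 2.2, at least $r-h$ random agents end with $\min S_i\ge p$, and these have value $K-1$. Likewise, at least $s-h$ random agents end with $\max S_i\le p$, and these have value $0$. Each of these agents is questioned, and she is questioned at least twice unless her event $F_t$ occurs. The expected cost is therefore at least

$$2(n-2h)(1-2\kappa^{-2})-\sum_{t=1}^{n'}\mathbb P[F_t].\tag{7}$$

*Bounding $\mathbb P[F_t]$.* Let $p_t=g(H-X_t)$. Then $p\ge p_t$, with equality if $X_t=0$. Moreover, $X_t$ is independent of $(A_t,B_t,p_t)$. Hence

$$
\begin{aligned}
\mathbb P[F_t]&\le\pi\,\mathbb P[\min B_t\ge p_t]+(1-\pi)\,\mathbb P[\max A_t\le p_t]\\
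&\le1-\mu+\mu\,\mathbb P[\max A_t\le p_t\le\min B_t].
\end{aligned}
$$

At most two integers $j$ satisfy $\max A_t\le j\le\min B_t$. Indeed, there are none if $A_t=B_t$, and otherwise the two sets partition the values. So $g$ maps at most $2w$ points of $I$ to such integers.

Given $X_1,\dots,X_{t-1}$, these points are fixed, and $H-X_t$ is a constant plus a $\mathrm{Bin}(n'-t,\pi)$ variable. It follows that

$$
\mathbb P[\max A_t\le p_t\le\min B_t]\le2\kappa^{-2}+O\left(\frac{w}{\sqrt{\mu\,(n'-t+1)}}\right).
$$

Summing over $t$ gives

$$\sum_t\mathbb P[F_t]\le(1-\mu)n'+O(n\kappa^{-2}+w\sqrt n).$$

By (6) and (7), the expected cost is at least

$$n+\min\{r,s\}-O\big(h+n\kappa^{-2}+w\sqrt n\big).$$

Finally, $h=O(\sqrt{n\log n})$, $n\kappa^{-2}\le nK^{-2}+1$ and $w=O(1+\sqrt{nk}/K)$. This gives the stated error term. ∎

**Remark.** The multi-unit analysis of [AFP22] assumes pairwise distinct values. A protocol that is correct under this promise can be run on the keys of an arbitrary instance with $k'=k-\lceil\log_2n\rceil$ bits. Thus Theorems 3.8 and 4.2 also hold under the promise, with $k'$ in place of $k$, provided that $k'\ge2$.

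## 5 Concluding Remarks

For $k\to\infty$ and $k=o(n)$, we have determined the optimal number of bits per bidder in the multi-unit Vickrey auction, both with and without randomization. Sampling lowers this rate exactly when the winners and the losers each form a constant fraction of the population.

Our deterministic lower bound converges slowly in $k$, and it does not identify the rate for a fixed word length. We leave that rate open. Another open case is the coordinate-wise median in $d$ dimensions. Theorem 3.1 gives $2d+o(1)$ bits per agent for fixed $d$ and $k=o(n)$, and we do not know whether questions about several coordinates at once can improve this deterministically.
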